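# Minimal Oracles for Every Concept Class: Exploration in Block MDPs With and Without Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which supervised learning problem must be solved in order to explore a Block MDP? Rohatgi and Foster showed that *two-context regression* is necessary and sufficient for reward-free reinforcement learning (RL) with episodic access, provided that the concept class is regular. They left open which oracle is minimal under reset access, and whether their characterization extends to reward-directed RL.

We strengthen their theorem and answer both questions. First, two-context regression is a minimal oracle for *every* concept class, and it is already necessary with horizon two and two actions. Second, under reset access, *one-context regression* is exactly minimal for every concept class. Previously, only its noiseless special case was known to be necessary. Third, no relativizing reduction extends the episodic characterization to reward-directed RL or to approximate policy covers: relative to an oracle, both tasks take polynomial time for a class on which two-context regression takes exponential time.

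## 1 Introduction

Provable algorithms for RL with rich observations delegate their hardest computations to supervised learning oracles [DKJ+19, MHKL20, MFR23]. Such a guarantee is most informative when the oracle is *minimal* [GMR24a], meaning that it suffices for RL and can also be implemented by any RL algorithm. An efficient algorithm for either problem then yields one for the other.

Rohatgi and Foster [RF25] found the first minimal oracle for exploration in Block MDPs. Their necessity proof uses three features of the setting. The concept class must have spare, fully observed states. The learner must be unable to revisit an observation. Finally, the learner must reach every state with nearly optimal probability. This raises the question studied here:

> *Which of these restrictions are needed to characterize the computational complexity of exploration?*

We show that the first can be removed, that removing the second gives a different exact characterization, and that the third is essential.

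### 1.1 Background: Regression Oracles and Known Reductions

In a Block MDP, each observation $x$ determines a latent state $\phi(x)$, which governs the dynamics. The decoder $\phi$ is an unknown member of a *concept class* $\Phi$. *One-context regression* asks us to predict a noisy label whose mean is $f(\phi(x))$. *Two-context regression* asks the same when the mean is $f(\phi(x_1),\phi(x_2))$.

For reward-free RL, two-context regression suffices with episodic access, and one-context regression suffices with resets [RF25, Theorems 3.1 and 4.1]. The known converses assume that $\Phi$ is *regular*: there are two special states with $\phi^{-1}(0)=\{0\}$ and $\phi^{-1}(1)=\{1\}$ for all $\phi\in\Phi$. Binary classes such as halfspaces and parities are not regular until extra states are added.

For regular classes, two-context regression is necessary with episodic access [RF25, Theorem 3.2]. With resets, only *noiseless* one-context regression was known to be necessary. The obstacle is that a learner with resets can query one observation many times, while a dataset supplies only one noisy label for it.

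### 1.2 Contributions

**A minimal oracle for episodic RL, without regularity (Section 3).** For every concept class, two-context regression is equivalent to reward-free episodic RL under polynomial-time reductions. Our reduction needs an RL algorithm only for horizon two, two actions and constant success probability.

**A minimal oracle for RL with resets (Section 4).** For every concept class, one-context regression with arbitrary noise levels is equivalent to reward-free RL with resets. This resolves the first open question of [RF25, Section 6] and is our main technical contribution. The reduction exploits the fact that an exploration algorithm outputs a *short list* of policies.

**A separation between reward-directed and reward-free RL (Section 5).** When only two latent states are hidden, one-context regression suffices for reward-directed RL and approximate policy covers at every horizon. We then construct such a class for which, relative to an oracle, one-context regression is easy and two-context regression is exponentially hard. This answers the second open question of [RF25, Section 6] for relativizing reductions.

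Appendix A discusses related work and the origins of our techniques.

## 2 Preliminaries

### 2.1 Block MDPs and Access Models

Fix a countable observation space $\mathcal X$, a latent space $\mathcal S$ of size $S$, and a class $\Phi$ of maps $\mathcal X\to\mathcal S$. A *$\Phi$-decodable Block MDP* has a horizon $H$, a set of $A$ actions, a decoder $\phi\in\Phi$, an initial latent distribution, latent transitions $P_{h+1}(\cdot\mid s,a)$, and emissions $\mathbb O_h(\cdot\mid s)$ supported on $\phi^{-1}(s)$. At step $h$ the learner sees $x_h\sim\mathbb O_h(\cdot\mid s_h)$, but not $s_h$.

A policy $\pi$ maps the step and current observation to a distribution over actions. We write $d_h^\pi(s)$ for the probability that $s_h=s$ under $\pi$.

With **reset access**, the learner makes two kinds of query. An *initial query* returns a fresh $x_1$. A *transition query* names an action and an observation previously returned at step $h$, and returns a fresh next observation. With **episodic access**, a transition query must name the most recently returned observation.

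### 2.2 Computational Problems

Each problem must be solved with probability at least $1-\delta$.

**Definition 2.1 (RL).** A set $\Psi$ of policies is an *$(\alpha,\epsilon)$-cover* if, for all $h$ and $s$,
$$\max_{\pi\in\Psi}d_h^\pi(s)\ge\alpha\max_\pi d_h^\pi(s)-\epsilon .$$
*Reward-free RL* is the task of finding a $(1,\epsilon)$-cover. In *reward-directed RL*, the learner also observes rewards $r_h\in[0,1]$ whose conditional law depends only on $(h,s_h,a_h)$. It must find a policy with expected total reward within $\epsilon$ of optimal.

**Definition 2.2 (One-context regression).** We receive i.i.d. samples $(x,y)\in\mathcal X\times\{0,1\}$ with $x\sim\mathcal D$ and $\mathbb E[y\mid x]=f(\phi(x))$. The distribution $\mathcal D$, the function $f$ and the decoder $\phi\in\Phi$ are arbitrary and unknown. We must output $\mathcal R:\mathcal X\to[0,1]$ with $\mathbb E(\mathcal R(x)-f(\phi(x)))^2\le\epsilon$.

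For a one-context instance, we abbreviate $f(\phi(x))$ to $f(x)$ and write $\bar f=\mathbb Ey$.

**Definition 2.3 (Two-context regression).** We receive i.i.d. samples $(x_1,x_2,y)$ with binary $y$. For some $\phi\in\Phi$ and $s_i=\phi(x_i)$, they satisfy $x_1\perp x_2\mid s_1$, $\;x_1\perp x_2\mid s_2$, and $\mathbb E[y\mid x_1,x_2]=f(s_1,s_2)$. We must output $\mathcal R:\mathcal X^2\to[0,1]$ with $\mathbb E(\mathcal R(x_1,x_2)-f(s_1,s_2))^2\le\epsilon$.

Predictors and policies are circuits, and a policy's circuit computes its action probabilities. Handling an observation, an arithmetic operation or a uniform draw from $[0,1]$ has unit cost. *Oracle time* counts an oracle's inputs and outputs, but not its internal work. Throughout, $C$ is a fixed constant on which the degrees of polynomials may depend.

We use one result from prior work.

**Theorem 2.4 ([RF25, Theorems 3.1 and 4.1]).** *Let $\Phi$ be any concept class. Given a two-context regression oracle using $N_0(\epsilon\delta)^{-C}$ samples, reward-free episodic RL can be solved with at most $H^2S^2$ output policies, and with sample complexity and oracle time $N_0(HAS/(\epsilon\delta))^{O(C)}$. The same holds with reset access, given a one-context regression oracle.*

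### 2.3 Two-Step Oracles

Our necessity results require only the following special case of reward-free RL.

**Definition 2.5.** Let $B(\epsilon)=\lceil B_0\epsilon^{-C}\rceil$. A *two-step oracle* $\mathcal O$ for $\Phi$ is a randomized interactive algorithm with the following guarantee on $\Phi$-decodable Block MDPs with $H=2$ and actions $\{0,1\}$. On input $\epsilon$, it makes at most $B(\epsilon)$ queries and returns at most $B(\epsilon)$ policies, each of size at most $B(\epsilon)$. With probability at least $3/4$, they form a $(1,\epsilon)$-cover.

We assume nothing about correctness on other interactions. If a run exceeds these bounds or returns no policy, we replace its output by one constant policy. We identify a two-step policy with the probability $\pi(x)$ that it plays action $1$ at step $1$. Our reductions know $S$, $B_0$ and $C$, and have no other access to $\Phi$.

## 3 A Minimal Oracle for Episodic RL, Without Regularity

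**Theorem 3.1.** *Let $\Phi$ be any concept class. Given a two-step oracle for $\Phi$ with episodic access, two-context regression for $\Phi$ can be solved with sample complexity and oracle time $\mathrm{poly}(B_0,S,1/\epsilon,1/\delta)$.*

With Theorem 2.4, this shows that two-context regression is a minimal oracle for every class. It also shows that exploration with $H=A=2$ is as hard as exploration in general. Neither parameter can be lowered, because any policy is a cover when $H=1$ or $A=1$.

**Proof overview.** The reduction of [RF25] penalizes a bad prediction by sending the agent to a special state. Without such a state, we use resampling. We maintain a partition of the latent states, along with an accurate decoder for its cells. After seeing $x_1$, the agent's action determines whether it may receive the true partner $x_2$ or must receive an independent observation from the same cell.

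A policy gains probability of reaching $s$ exactly to the extent that it distinguishes $s$ from the rest of its cell. So either the oracle's policies let us split a cell, or the partition retains nearly all the information in $x_2$ about $(x_1,y)$. There can be fewer than $S$ splits. We perform the splits and fit the final predictor by one-context regression, which the next theorem provides. See Appendix B.

## 4 A Minimal Oracle for RL with Reset Access

**Theorem 4.1.** *Let $\Phi$ be any concept class. Given a two-step oracle for $\Phi$ with reset access, one-context regression for $\Phi$ can be solved with sample complexity and oracle time $\mathrm{poly}(B_0,S,1/\epsilon,1/\delta)$. The output predictor makes no calls to the oracle.*

With Theorem 2.4, this shows that one-context regression is a minimal oracle under resets. The distinction from the noiseless problem matters. For parities, noiseless regression is solved by Gaussian elimination, so its necessity implies no hardness. Theorem 4.1 shows that efficient exploration with resets would efficiently learn parities with noise.

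**Proof overview.** Let $c^\star(x)=\mathbf 1[f(x)>\bar f]$. Consider an MDP that starts at one of a few sampled *anchors* $z_1,\dots,z_j$. Playing $c^\star(z_i)$ at $z_i$ tilts the next observation toward label $1$. The tilted distribution can be sampled from noisy data, even under resets. A sufficiently accurate cover must contain a policy that spells out $c^\star(z_1),\dots,c^\star(z_j)$.

Simulating this MDP requires those same labels. We therefore also run the oracle on a *null* MDP, in which actions have no effect. There are two cases.

- Suppose the null run still lists the correct string. The list is short, so the halving algorithm predicts most bits from the preceding ones. This gives a predictor for $c^\star$.
- Otherwise, take the shortest prefix on which the null run fails. The run on the previous prefix lets us guess all the labels with inverse-polynomial probability. We can then simulate both MDPs, and a hybrid argument gives a test correlated with $y$.

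In either case we obtain a weak learner, which we boost. The boosted predictor calls the oracle, but it labels data accurately enough for a final, noiseless reduction that removes those calls. See Appendix C.

## 5 A Separation Between Reward-Directed and Reward-Free RL

Call a latent state *visible* if its preimage is a single known observation, the same for every $\phi\in\Phi$. We say that $\Phi$ *has two hidden states* if all states except two designated ones are visible. This covers every binary class and its regular augmentation.

**Theorem 5.1.** *Suppose that $\Phi$ has two hidden states, and that we have a one-context regression oracle with sample and output size at most $N_0(\epsilon\delta)^{-C}$. With episodic access, we can find a $(1/(3SH),\epsilon)$-cover and solve reward-directed RL in oracle time $\mathrm{poly}(N_0,S,H,A,1/\epsilon,1/\delta)$.*

**Theorem 5.2.** *There are an oracle $\mathcal W$ and regular classes $\Phi_\ell$, with $S=4$ and $|\Phi_\ell|\le2^\ell$, whose concepts can be evaluated with one query to $\mathcal W$, such that the following holds when algorithms and circuits may query $\mathcal W$.*

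1. *One-context regression, reward-directed episodic RL, and finding a $(1/(12H),\epsilon)$-cover with episodic access all take time $\mathrm{poly}(\ell,H,A,1/\epsilon,1/\delta)$.*
2. *Every algorithm running in time $2^{\ell/4}$ fails to solve two-context regression with $\epsilon=1/8$ and $\delta=1/4$, for all sufficiently large $\ell$.*

Thus no relativizing reduction extends Theorem 3.1 to reward-directed RL or to $(1/(12H),\epsilon)$-covers, even for regular classes. Since Theorem 3.1 relativizes, reward-free episodic RL for $\Phi_\ell$ has no polynomial-time algorithm relative to $\mathcal W$.

**Proof overview.** Extending a cover by one action can multiply its approximation factor by the number of states. However, regression lets us maximize the probability of reaching any observable event, including the event that the state is hidden. One of the two hidden states is therefore always covered within a factor of two, and the approximation factor grows only additively.

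For the separation, the concepts are random functions. The oracle reveals a concept when given a vector significantly correlated with it. One-context data produces such vectors, whereas equality labels on disjoint pairs do not. See Appendix D.

## 6 Discussion and Future Work

**A minimal oracle for reward-directed RL?** One-context regression is insufficient in general [GMR24a], and Theorem 5.2 shows that two-context regression is not necessary in a relativizing sense. We do not identify the right intermediate problem. We also do not know whether our separation holds under a standard cryptographic assumption without an oracle.

**Tighter reductions?** We have not optimized our polynomials, whose degrees exceed the one stated for regular classes in [RF25]. It would be interesting to determine whether the overhead can be linear in $B_0$.

## Appendix A: Additional Related Work

**Oracles for RL.** The closest work is [RF25], whose problem definitions we use and whose necessity results are, to our knowledge, the strongest previously known. Simulating an MDP from regression data goes back to [GMR24a, GMR24b]. More recently, [HLLY26] compared oracles for Low-Rank MDPs through upper bounds, without addressing minimality.

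**Techniques.** Contrasting true transitions with resampled ones is the principle behind HOMER [MHKL20]. Appendix B uses it in the opposite direction of reduction.

Appendix C uses the hybrid argument [GM84] and the halving algorithm (see [Lit88]). The idea that short lists of label vectors yield predictors appears in the study of bounded query classes [ABG03]. The last step of Appendix C adapts the noiseless reduction of [RF25].

In Appendix D, pruning policies by pairwise comparison follows [EMK+22], and the analysis uses truncation as in [GMR24b]. The two lemmas of Appendix E are versions of known results: boosting by branching programs [KS03, Kal04, GHK+23], and Policy Search by Dynamic Programming (PSDP) [BKSN03, MFR23]. We prove the forms we need.

## Appendix B: Proof of Theorem 3.1

An episodic two-step oracle is also a reset oracle. Theorem 4.1, proved independently in Appendix C, therefore supplies a polynomial-time one-context regression routine $\mathsf{Reg}$.

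Fix a two-context instance. By Definition 2.3, there are conditional laws $q_1,q_2$ with
$$\Pr[x_1,x_2,y]=\Pr[s_1,s_2,y]\;q_1(x_1\mid s_1)\,q_2(x_2\mid s_2).\tag{1}$$
Let $p$ be the law of $s_2$. For a *feature* $g:\mathcal X\times\{0,1\}\to[0,1]$, put $\mu_g(s)=\mathbb E[g(x_1,y)\mid s_2=s]$. By (1), the pair $(x_2,\mathrm{Ber}(g(x_1,y)))$ is a one-context instance with target $\mu_g$.

A *partition* is a map $\sigma$ defined on the support of $p$, and its fibers are its *cells*. Define
$$f_\sigma(s_1,v)=\mathbb E[y\mid s_1,\sigma(s_2)=v],\qquad \mathrm{loss}(\sigma)=\mathbb E\big(f(s_1,s_2)-f_\sigma(s_1,\sigma(s_2))\big)^2 .$$
Refining $\sigma$ cannot increase its loss. By (1), conditionally on $\sigma(s_2)=v$, the pair $(x_1,y)$ is a one-context instance with target $f_\sigma(\cdot,v)$.

### B.1 The Resampling Gadget

For a partition $\sigma$ and a bit $b$, define an episode of $M(\sigma,b)$ as follows. Draw $(x_1,x_2,y)$. Draw $s_2'$ from $p$ conditioned on the cell of $s_2$, and draw $x_2'\sim q_2(\cdot\mid s_2')$. Show $x_1$ and receive an action $a$. Then show $x_2$ if $a=1$ and $y=b$, and show $x_2'$ otherwise.

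By (1), the law of the second latent state depends only on $(s_1,a)$, and its emission is $q_2$. Hence $M(\sigma,b)$ is a $\Phi$-decodable Block MDP.

**Lemma B.1.** *For each $b\in\{0,1\}$, let $\Psi_b$ be a $(1,\epsilon_0)$-cover of $M(\sigma,b)$. Let $G$ consist of the features $\pi(x_1)\mathbf 1[y=b]$ for $b\in\{0,1\}$ and $\pi\in\Psi_b$. If every $\mu_g$ with $g\in G$ varies by at most $\lambda$ within each cell, then $\mathrm{loss}(\sigma)\le4\lambda+4S\epsilon_0$.*

**Proof.** Put
$$\Delta_{s,b}(x)=\Pr[x_1=x,\,y=b,\,s_2=s]-\Pr[x_1=x,\,y=b,\,s_2'=s].$$
The marginal law of $s_2'$ is $p$. So for any policy $\pi$ in $M(\sigma,b)$, with associated feature $g$,
$$d_2^\pi(s)-p(s)=\sum_x\pi(x)\Delta_{s,b}(x)=p(s)\Big(\mu_g(s)-\mathbb E[\mu_g(s_2)\mid\sigma(s_2)=\sigma(s)]\Big).$$
For $\pi\in\Psi_b$, the right side is at most $p(s)\lambda$. The maximum of the middle expression over all policies is $\sum_x\Delta_{s,b}(x)_+$. The cover property therefore gives $\sum_x\Delta_{s,b}(x)_+\le p(s)\lambda+\epsilon_0$. Summing over $s$ and $b$, the laws of $(x_1,y,s_2)$ and $(x_1,y,s_2')$ are within total variation distance $2\lambda+2S\epsilon_0$.

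Now consider
$$\Gamma(x_1,y,s)=\big(f(s_1,s)-f_\sigma(s_1,\sigma(s))\big)\big(y-f_\sigma(s_1,\sigma(s))\big)\in[-1,1].$$
We have $\mathbb E\,\Gamma(x_1,y,s_2)=\mathrm{loss}(\sigma)$. We also have $\mathbb E\,\Gamma(x_1,y,s_2')=0$, because $\mathbb E[y\mid x_1,s_2']=f_\sigma(s_1,\sigma(s_2'))$. These expectations differ by at most twice the total variation distance. ∎

### B.2 The Reduction

Set
$$\lambda=\frac\epsilon{32},\quad\epsilon_0=\frac\epsilon{32S},\quad r=\Big\lceil\log_4\frac{16S}\delta\Big\rceil,\quad L=2SrB(\epsilon_0),\quad m=\Big\lceil\frac{8SL}\delta\Big\rceil .$$
Let $N$ be the sample size of $\mathsf{Reg}$ for error $\epsilon/4$ and failure probability $\delta/(8S)$. By a Chernoff bound, choose a polynomially bounded $m'$ such that any event of probability at least $\epsilon/(4S)$ occurs at least $N$ times in $m'$ trials, except with probability $\delta/(8S)$. A parameter $\xi$ will be chosen last.

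**Algorithm 1.** Let $\psi_1$ be a constant function on $\mathcal X$. For $k=1,\dots,S$:

1. For each $b\in\{0,1\}$, run $\mathcal O(\epsilon_0)$ independently $r$ times on the following simulation. In each episode, draw $(x_1,x_2,y)$ and $m$ further second contexts. Let $x_2'$ be the first of these with the same $\psi_k$-value as $x_2$, or $x_2$ itself if there is none. Respond as in Section B.1.
2. Let $G_k$ consist of the features $\pi(x_1)\mathbf 1[y=b]$ obtained from these runs.
3. For each $g\in G_k$, use $\mathsf{Reg}$ on fresh data to estimate $\mu_g\circ\phi$ by $\hat\mu_g$, with error $\xi^2$ and failure probability $\xi$. Then draw $U_g$ uniformly from $[0,1]$.
4. Set $\psi_{k+1}(x)=\big(\psi_k(x),(\lfloor\hat\mu_g(x)/\lambda+U_g\rfloor)_{g\in G_k}\big)$.

Finally, group $m'$ fresh samples by $v=\psi_{S+1}(x_2)$. For each group of size at least $N$, apply $\mathsf{Reg}$ to its pairs $(x_1,y)$ to obtain $\mathcal R_v$. Set $\mathcal R_v=0$ for all other $v$. Return $\mathcal R(x_1,x_2)=\mathcal R_{\psi_{S+1}(x_2)}(x_1)$.

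### B.3 Analysis

Let $\sigma_1$ be the same constant as $\psi_1$, and define
$$\sigma_{k+1}(s)=\big(\sigma_k(s),(\lfloor\mu_g(s)/\lambda+U_g\rfloor)_{g\in G_k}\big),\qquad e_k=\Pr_{x_2}[\psi_k(x_2)\ne\sigma_k(\phi(x_2))].$$

**Lemma B.2.** *For every $k$, we have $\mathbb Ee_k\le\bar e:=2L\xi/\lambda$.*

**Proof.** Condition on the history before a feature $g$ is processed. Averaging over the regression and over $x_2$ gives $\mathbb E|\hat\mu_g(x_2)-\mu_g(s_2)|\le2\xi$. For real $u,v$ and uniform $U$, we have $\Pr[\lfloor u+U\rfloor\ne\lfloor v+U\rfloor]\le|u-v|$. Each feature thus contributes at most $2\xi/\lambda$, and there are at most $L$ features. ∎

**Proof of Theorem 3.1.** Couple a simulated episode in round $k$ with one that performs unlimited rejection sampling using $\sigma_k\circ\phi$. The latter is an exact episode of $M(\sigma_k,b)$. The two agree unless one of the $m+1$ second contexts is decoded incorrectly, or none of the $m$ extra contexts lies in the required cell. If $p_v$ denotes the mass of cell $v$, this has probability at most
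$$(m+1)e_k+\sum_vp_v(1-p_v)^m\le(m+1)e_k+S/m .$$
There are at most $L$ episodes. Hence, except with probability
$$2S4^{-r}+L\big((m+1)\bar e+S/m\big)\le\delta/4+L(m+1)\bar e,$$
the policies collected for every pair $(k,b)$ form a $(1,\epsilon_0)$-cover of $M(\sigma_k,b)$.

A partition has at most $S$ cells, so some round $k\le S$ splits no cell. In that round every $\mu_g$ with $g\in G_k$ varies by at most $\lambda$ within each cell. Writing $\sigma=\sigma_{S+1}$, Lemma B.1 gives $\mathrm{loss}(\sigma)\le\mathrm{loss}(\sigma_k)\le\epsilon/4$.

Consider an ideal final stage that groups samples by $\sigma(s_2)$. Except with probability $\delta/4$, every cell of mass at least $\epsilon/(4S)$ receives $N$ samples and its regression succeeds. The other cells have total mass at most $\epsilon/4$. Since $f_\sigma$ is the conditional expectation of $f$ given $(x_1,\sigma(s_2))$,
$$\mathbb E\big(\mathcal R_{\sigma(s_2)}(x_1)-f\big)^2=\mathbb E\big(\mathcal R_{\sigma(s_2)}(x_1)-f_\sigma\big)^2+\mathrm{loss}(\sigma)\le3\epsilon/4 .$$

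The actual grouping agrees with the ideal one except with probability $m'\bar e$. Using $\psi_{S+1}$ at prediction time adds at most $e_{S+1}$ to the error, and $e_{S+1}\le\epsilon/4$ except with probability $4\bar e/\epsilon$. So the error is at most $\epsilon$ except with probability
$$\delta/2+\bar e\,\big(L(m+1)+m'+4/\epsilon\big).$$
None of $L,m,m',\lambda$ depends on $\xi$. An inverse-polynomial choice of $\xi$ therefore makes this at most $\delta$, and all sample sizes and running times are polynomial. ∎

## Appendix C: Proof of Theorem 4.1

A *test* is a randomized procedure $g:\mathcal X\to\{0,1\}$ that uses fresh coins at each evaluation. It may store samples and call an oracle. On a one-context instance, its *advantage* is
$$\mathrm{adv}(g)=\mathrm{Cov}(g(x),y)=\mathbb E[g(x)(f(x)-\bar f)].$$

**Definition C.1.** A *weak learner* takes $\eta\in(0,1)$ and samples from a one-context instance. It runs in polynomial time and returns a list of tests with polynomial evaluation time. There is a known inverse polynomial $\gamma=\gamma(\eta)$, independent of the instance, with the following property: if $\mathrm{Var}f(x)\ge\eta$, then with probability at least $\gamma$ some listed test has advantage at least $\gamma$.

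### C.1 The Tilting Gadget

Fix an instance and let $\mathcal D_0=\mathcal D$. To sample from $\mathcal D_1$, draw $(x,y)$ and an independent $x'\sim\mathcal D$, and return $x$ if $y=1$ and $x'$ otherwise. Then $\mathcal D_1(x)=\mathcal D(x)(1+f(x)-\bar f)$, so
$$\mathbb E_{\mathcal D_1}g-\mathbb E_{\mathcal D_0}g=\mathrm{adv}(g).\tag{2}$$

For a distribution $\mu$ on $\mathcal X$ and a map $c:\mathcal X\to\{0,1\}$, let $M(\mu,c)$ be the following two-step MDP. It starts at $x\sim\mu$. The next observation has law $\mathcal D_1$ if the action equals $c(x)$, and law $\mathcal D_0$ otherwise.

**Lemma C.2.** *Suppose that $\mathrm{Var}f(x)\ge\eta$. Then $c^\star=\mathbf 1[f>\bar f]$ has advantage at least $\eta/2$. Moreover, if $c(x)$ depends only on $\phi(x)$, then $M(\mu,c)$ is a $\Phi$-decodable Block MDP, and every $(1,\epsilon_0)$-cover contains a policy with $\mathbb E_\mu|\pi-c|\le2S\epsilon_0/\eta$.*

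**Proof.** First, $\mathrm{adv}(c^\star)=\frac12\mathbb E|f-\bar f|\ge\eta/2$. Within each latent state, $\mathcal D_1$ is a constant multiple of $\mathcal D_0$. The two laws thus have common emissions, and $M(\mu,c)$ is a Block MDP.

By (2) applied to $c^\star$, some latent state $s$ has $\mathcal D_1(s)-\mathcal D_0(s)\ge\eta/(2S)$. For this state,
$$d_2^\pi(s)=\mathcal D_1(s)-\big(\mathcal D_1(s)-\mathcal D_0(s)\big)\,\mathbb E_\mu|\pi-c| .$$
The policy $c$ attains $\mathcal D_1(s)$, so the cover property gives the claim. ∎

### C.2 A Weak Learner from the Reset Oracle

Put $\theta=\eta/24$ and $r=\lceil\log_{4/3}(1/\theta)\rceil$. Let $n$ be the least positive integer with
$$\log_2\big(rB(\eta/(6Sn))\big)\le\theta n .$$
The left side grows logarithmically in $n$, so $n$ is polynomially bounded. Set $\epsilon_0=\eta/(6Sn)$ and $B=B(\epsilon_0)$.

For a tuple $z=(z_1,\dots,z_j)$ with $j\le n$, let $\mu_z$ be the law of a uniformly chosen entry, and write $c^\star(z)=(c^\star(z_i))_{i\le j}$. The *list* of an oracle run consists of the strings $(\mathbf 1[\pi(z_i)>1/2])_{i\le j}$ given by its output policies. It has at most $B$ elements.

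If $\mathrm{Var}f(x)\ge\eta$, Lemma C.2 shows that a $(1,\epsilon_0)$-cover of $M(\mu_z,c^\star)$ contains a policy with $\mathbb E_{\mu_z}|\pi-c^\star|\le1/(3n)$. This policy errs by at most $1/3$ at every entry. Therefore
$$\Pr\big[c^\star(z)\text{ is listed by a run of }\mathcal O(\epsilon_0)\text{ on }M(\mu_z,c^\star)\big]\ge3/4.\tag{3}$$

A *null run* on $z$ runs $\mathcal O(\epsilon_0)$, answering initial queries from $\mu_z$ and all transition queries from $\mathcal D_0$. It needs no labels. Call $z$ *exposed* if a null run lists $c^\star(z)$ with probability at least $1/4$. By convention, the empty tuple is exposed and its list contains only the empty string.

**Algorithm 2.**

1. Draw $z\sim\mathcal D^n$ and a uniform index $j\in\{1,\dots,n\}$.
2. Perform a null run on $z_{<j}$ and choose $b_{<j}$ uniformly from its list. Choose a uniform bit $b_j$.
3. *Hybrid test.* Draw a uniform $t\in\{1,\dots,B\}$. Store independent samples $u_1,\dots,u_{t-1}\sim\mathcal D_1$ and $u_{t+1},\dots,u_B,v_1,\dots,v_B\sim\mathcal D_0$.

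   On input $x$, the test $g_{\rm hyb}$ sets $u_t=x$ and runs $\mathcal O(\epsilon_0)$, answering initial queries from $\mu_{z_{\le j}}$. It answers a transition query $(z_i,a)$ with the next unused $u$ if $a=b_i$, and with the next unused $v$ otherwise. If an anchor is repeated, it uses the smallest index. It outputs $1$ exactly when $b_{\le j}$ is listed.
4. *Majority test.* Store $rB$ further samples from $\mathcal D_0$.

   On input $x$, the test $g_{\rm maj}$ uses these to perform $r$ null runs on $z^x=(z_{<j},x,z_{>j})$. Let $\mathcal L$ be the union of their lists. It outputs the majority $j$-th bit among the strings of $\mathcal L$ that begin with $b_{<j}$, with default value $0$ in a tie.
5. Return both tests.

**Lemma C.3.** *Algorithm 2 is a weak learner with $\gamma=\theta/(32nB^2)$.*

**Proof.** The time bounds are immediate. Assume $\mathrm{Var}f(x)\ge\eta$, and let $\mathcal E$ be the event that some prefix of $z$, possibly $z$ itself, is not exposed.

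*Case I: $\Pr[\mathcal E]>\theta$.* With probability at least $\theta/n$, the tuple $z_{\le j}$ is the shortest prefix that is not exposed. Then $z_{<j}$ is exposed, so $b_{\le j}=c^\star(z_{\le j})$ with conditional probability at least $\frac14\cdot\frac1B\cdot\frac12$. Fix $z,j,b$ for which these events hold.

For $0\le i\le B$, let $p_i$ be the acceptance probability of the run in step 3 when $u_1,\dots,u_i\sim\mathcal D_1$ and all other $u$'s and $v$'s have law $\mathcal D_0$. For $i=0$ this is a null run, so $p_0<1/4$. For $i=B$ it is an exact simulation of reset access to $M(\mu_{z_{\le j}},c^\star)$, so $p_B\ge3/4$ by (3).

Averaging (2) over $t$ and the stored samples gives
$$\mathbb E\,\mathrm{adv}(g_{\rm hyb})=\frac1B\sum_{t=1}^B(p_t-p_{t-1})\ge\frac1{2B}.$$
An advantage is at most $1$, so $\mathrm{adv}(g_{\rm hyb})\ge1/(4B)$ with conditional probability at least $1/(4B)$. The overall probability is at least $\theta/(32nB^2)$.

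*Case II: $\Pr[\mathcal E]\le\theta$.* Let $g^\star$ be the majority test with $b_{<j}$ replaced by $c^\star(z_{<j})$. Let $W$ denote its stored data, namely $z$, $j$ and the samples of step 4. Put $e(W)=\Pr[g^\star(x)\ne c^\star(x)\mid W]$ for a fresh $x\sim\mathcal D$.

When we average over $W$, the tuple $z^x$ has law $\mathcal D^n$, and $j$ is independent of $(z^x,\mathcal L)$. The tuple is exposed with probability at least $1-\theta$. Hence
$$\Pr[c^\star(z^x)\notin\mathcal L]\le\theta+(3/4)^r\le2\theta .$$

Suppose that the true string lies in $\mathcal L$, and reveal its bits in order. Each time the majority prediction is wrong, at least half of the remaining strings are eliminated. There are thus at most $\log_2(rB)\le\theta n$ wrong positions. It follows that $\mathbb Ee(W)\le3\theta$.

By Markov's inequality, with probability at least $1/2-\theta\ge1/4$, both $e(W)\le6\theta=\eta/4$ and $z_{<j}$ is exposed. Given such a $W$, step 2 chooses $b_{<j}=c^\star(z_{<j})$ with probability at least $1/(4B)$. In that event,
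$$\mathrm{adv}(g_{\rm maj})\ge\mathrm{adv}(c^\star)-e(W)\ge\eta/4 .$$
The overall probability is at least $1/(16B)$.

In both cases, the advantage and its probability are at least $\gamma$. ∎

### C.3 Removing the Oracle from the Predictor

**Proof of Theorem 4.1.** We construct two candidates and select between them by estimating their squared losses to within $\epsilon/4$ on fresh data. It suffices for one candidate to have error at most $\epsilon/2$.

The first candidate is the empirical mean of the labels. With polynomially many samples, it suffices when $\mathrm{Var}f(x)\le\epsilon/4$. So assume that $\mathrm{Var}f(x)>\epsilon/4$.

Set $T=\lceil8/\epsilon\rceil$ and $\epsilon_1=\epsilon^2/(128S)$. Draw $U$ uniformly from $[0,1]$. For $t=1,\dots,T$, put $\tau_t=(t-U)/T$ and $c_t=\mathbf 1[f>\tau_t]$. Then $|f-\frac1T\sum_tc_t|\le1/T$ pointwise.

Suppose first that we can draw exactly labelled points $(x,c_t(x))$. We simulate reset access to $M(\mathcal D,c_t)$ by storing each initial observation with its label. Run $\mathcal O(\epsilon_1)$ independently $\lceil\log_4(8T/\delta)\rceil$ times for each $t$. By Lemma C.2, except with probability $\delta/8$, for every $t$ some returned policy satisfies $\mathbb E|\pi-c_t|\le\epsilon/16$.

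Estimate these errors to within $\epsilon/16$ on fresh labelled points, and select the best policy $\pi_t$. Then $\mathbb E|\pi_t-c_t|\le3\epsilon/16$. The second candidate $\mathcal R=\frac1T\sum_t\pi_t$ satisfies
$$\mathbb E(\mathcal R-f)^2\le\mathbb E|\mathcal R-f|\le3\epsilon/16+1/T\le\epsilon/2 .$$
This procedure uses at most $m$ labelled points for each $t$, for a polynomial $m$ fixed in advance.

It remains to supply the labels. Put $\xi=\delta/(8mT)$. Lemmas C.3 and E.1 give a randomized predictor $F$, trained independently of $U$, with $\mathbb E(F-f)^2\le\xi^2$. Label each point by $\mathbf 1[F(x)>\tau_t]$.

The expected number of thresholds between two numbers $u,v\in[0,1]$ is $T|u-v|$. The expected number of wrong labels is therefore at most $mT\,\mathbb E|F-f|\le\delta/8$. When no label is wrong, the execution coincides with the exact one.

Allow failure probability $\delta/8$ for each of boosting, mean estimation, policy selection and final selection. The total is less than $\delta$. The output is a constant or an average of policy circuits, so it makes no oracle calls. ∎

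## Appendix D: Proofs from Section 5

### D.1 Proof of Theorem 5.1

Put $\theta=\epsilon/(12SH^3)$ and $\eta=\theta/H$. We construct policy sets $\Psi_1,\dots,\Psi_H$, starting with any single policy. For the analysis, define
$$o_h(s)=\max_{\pi\in\Psi_h}d_h^\pi(s),\qquad\mathcal K_h=\{s:o_h(s)\ge\theta\},$$
$$D_h(s)=\sup_\pi{\Pr}^\pi[s_h=s\text{ and }s_k\in\mathcal K_k\text{ for all }k<h].$$

**Comparing policies.** Let $\mathrm{dist}(\pi,\pi')=\sum_{s\text{ hidden}}|d_{h+1}^\pi(s)-d_{h+1}^{\pi'}(s)|$. Draw a fair bit $y$, run $\pi$ if $y=1$ and $\pi'$ otherwise, and record $x=x_{h+1}$. This is a one-context instance with target $f=d_{h+1}^\pi/(d_{h+1}^\pi+d_{h+1}^{\pi'})$, and
$$\mathrm{dist}(\pi,\pi')=2\,\mathbb E\big[\mathbf 1[\phi(x)\text{ is hidden}]\cdot|2f(x)-1|\big].$$
The indicator is observable. Regression to error $(\eta/32)^2$, followed by averaging over fresh samples, estimates the distance to within $\eta/4$.

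**Algorithm 3.** Given $\Psi_1,\dots,\Psi_h$, form $\Psi_{h+1}$ in two steps.

1. Scan the policies that follow a member of $\Psi_h$ and then play a fixed action at step $h$. Keep a policy if its estimated distance to every previously kept policy exceeds $3\eta/4$.
2. Let $Z$ range over the visible singletons and the pair of hidden states. For each $Z$, add the policy given by Lemma E.2 with accuracy $\eta$, reward $r_h=\mathbf 1[s_{h+1}\in Z]$, and zero earlier rewards.

Suppose that all estimates succeed. Every scanned policy is then within distance $\eta$ of a kept one. The kept policies correspond to points of $[0,1]^2$ at pairwise $\ell_1$ distance greater than $\eta/2$, so there are at most $\lceil4/\eta\rceil^2$ of them. We abort if this bound is exceeded. There are thus polynomially many subroutine calls, and we can make them all succeed with probability at least $1-\delta$.

**Lemma D.1.** *Let $\rho_h(s)=D_h(s)/(o_h(s)+\eta)$ and $\rho_h=\sum_s\rho_h(s)$. If all subroutines succeed, then $\rho_h\le3SH$ for every $h$.*

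**Proof.** Since $D_1=o_1$, we have $\rho_1\le S$.

For a visible state $s$, step 2 gives $o_{h+1}(s)\ge D_{h+1}(s)-\eta$, so $\rho_{h+1}(s)\le1$.

The policy for the hidden pair reaches that pair with probability at least $\max_{s\text{ hidden}}D_{h+1}(s)-\eta$. One of the two states receives at least half of this probability. That state has $\rho_{h+1}(s)\le2$.

Let $s'$ be the other hidden state. Step 1 gives $o_h(s)P_{h+1}(s'\mid s,a)\le o_{h+1}(s')+\eta$ for all $s$ and $a$. For $s\in\mathcal K_h$, we have $o_h(s)+\eta\le(1+1/H)o_h(s)$. Therefore
$$D_{h+1}(s')\le\sum_{s\in\mathcal K_h}D_h(s)\max_aP_{h+1}(s'\mid s,a)\le(1+1/H)\,\rho_h\,\big(o_{h+1}(s')+\eta\big).$$
Summing over states gives $\rho_{h+1}\le S+(1+1/H)\rho_h$. Hence $\rho_h\le Sh(1+1/H)^h\le3SH$. ∎

**Proof of Theorem 5.1.** Under any policy, the probability that $s_h\notin\mathcal K_h$ for some $h$ is at most
$$\sum_h\sum_{s\notin\mathcal K_h}D_h(s)\le\sum_h2\theta\rho_h\le\frac\epsilon{2H}.$$
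Thus $d_h^\pi(s)\le3SH(o_h(s)+\eta)+\epsilon/(2H)$ for every $\pi$. Rearranging shows that $\bigcup_h\Psi_h$ is a $(1/(3SH),\epsilon)$-cover.

For reward-directed RL, apply Lemma E.2 to the actual rewards with accuracy $\epsilon/2$. The truncation in that lemma costs any policy at most $H\cdot\epsilon/(2H)$. The returned policy is therefore $\epsilon$-optimal. ∎

### D.2 Proof of Theorem 5.2

For each $\ell\ge2$, independently draw a uniform table $\chi=(\chi_k(x))_{k,x\in\{0,1\}^\ell}$ with entries $\pm1$. The observations are the $\ell$-bit strings and two special symbols. The concept $\phi_k$ maps a string $x$ to the hidden state $\chi_k(x)$, and maps the special symbols to two further, visible states. Let $\Phi_\ell=\{\phi_k\}_k$.

Inner products below are sums over $\{0,1\}^\ell$. At each length, $\mathcal W$ answers two kinds of query.

- $\mathsf{Eval}(k,x)$ returns $\chi_k(x)$.
- $\mathsf{Find}(u)$ takes an integer vector indexed by $\{0,1\}^\ell$, given by its nonzero entries. It returns the first $k$ maximizing $|\langle u,\chi_k\rangle|$ if the maximum exceeds $2\sqrt\ell\,\|u\|_2$. Otherwise it returns $\bot$.

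**Lemma D.2.** *For every table, one-context regression for $\Phi_\ell$ takes time $\mathrm{poly}(\ell,1/\epsilon,1/\delta)$ relative to $\mathcal W$.*

**Proof.** By Lemma E.1, it suffices to give a weak learner with deterministic tests. Set $\beta=\eta^2/(128\ell)$ and $m=\lceil512\ell/\eta^2\rceil$. Draw $m$ samples $(x_i,y_i)$ and $m$ independent labels $y_i'$. For each string $x$, put $u(x)=\sum_{i:x_i=x}(y_i-y_i')$.

Return the indicators of the sampled points. If $\mathsf{Find}(u)$ returns a key $k'$, also return the indicators of the two hidden states under $\phi_{k'}$. Include the complement of every test.

Suppose that $\mathrm{Var}f(x)\ge\eta$ and that the true key is $k$. Put $\nu(x)=\mathcal D(x)(f(x)-\bar f)$. Then $\sum_x\nu(x)=0$, $\;\eta\le\|\nu\|_1\le1$, and $\mathrm{adv}(g)=\sum_x\nu(x)g(x)$.

If $|\nu(x)|\ge\beta$ for some $x$, then $x$ is sampled with probability at least $1/2$. Its indicator or the complement has advantage at least $\beta$.

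Otherwise, let $\nu_+$ and $\nu_-$ be the sums of $\nu$ over the two hidden states. The sign of $\nu$ is constant on each state, and the special symbols contribute at most $2\beta$. So $|\nu_+|+|\nu_-|\ge\eta-2\beta$, while $|\nu_++\nu_-|\le2\beta$. It follows that
$$|\langle\nu,\chi_k\rangle|=|\nu_+-\nu_-|\ge\eta-2\beta\ge7\eta/8 .$$

The vector $\hat\nu=u/m$ is an unbiased estimate of $\nu$ on strings, and $\mathbb E\|\hat\nu\|_2^2\le\|\nu\|_2^2+1/m\le2\beta$. By Markov's inequality, $2\sqrt\ell\|\hat\nu\|_2\le\eta/2$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, $|\langle\hat\nu-\nu,\chi_{k'}\rangle|\le\eta/8$ for all $k'$ with probability at least $3/4$.

When both events hold, $|\langle\hat\nu,\chi_k\rangle|\ge3\eta/4$ exceeds the threshold. So $\mathsf{Find}$ returns a key with $|\langle\nu,\chi_{k'}\rangle|\ge5\eta/8$, and one of its four tests has advantage at least $\eta/4$. We may take $\gamma=\beta$. ∎

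**Lemma D.3.** *Fix an algorithm running in time $q=\lfloor2^{\ell/4}\rfloor$. The probability over $\mathcal W$ that it solves two-context regression for $\Phi_\ell$ with $\epsilon=1/8$ and $\delta=1/4$ is $O(2^{-\ell/2})$.*

**Proof.** Condition on the tables at other lengths. Choose a uniform key $k$. Let $x_1,x_2$ be independent uniform strings and let $y=\mathbf 1[\chi_k(x_1)=\chi_k(x_2)]$. This is a valid instance. For the output circuit $\mathcal R$, put
$$Z=\mathbb E_{x_1,x_2}\big[(2\mathcal R(x_1,x_2)-1)\chi_k(x_1)\chi_k(x_2)\big].$$
The error of $\mathcal R$ is at least $(1-2Z)/4$, so success requires $Z\ge1/4$.

Extend the experiment by evaluating $\mathcal R$ on two independent test pairs. Let $Y$ be the product of the two resulting values of the integrand, so that $\mathbb EY=\mathbb EZ^2$. The extended experiment uses $q$ labelled pairs and at most $3q$ oracle queries.

Generate $\chi$ by drawing a uniform table $\chi'$ and replacing row $k$ with an independent uniform row $\chi^*$. Consider a second run with the same coins and data, whose oracle queries are answered from $\chi'$. Define $Y'$ from this run, still using the signs $\chi^*$. The two runs coincide unless one of the following occurs in the second run:

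1. An $\mathsf{Eval}$ query uses the key $k$, or a $\mathsf{Find}$ query returns $k$.
2. A $\mathsf{Find}$ query has $|\langle u,\chi^*\rangle|>2\sqrt\ell\,\|u\|_2$.

The second run is independent of $k$, so the first event has probability at most $3q2^{-\ell}$.

Except with probability $(2q+4)^22^{-\ell}$, all sampled strings are distinct. Condition on distinct strings, on the $q$ labels, on $\chi'$ and on the coins. This determines the second run. The row $\chi^*$ is now described by independent uniform signs, one for each labelled pair and one for every other string.

For each query $u$, the sum $\langle u,\chi^*\rangle$ is therefore a Rademacher sum whose squared coefficients total at most $2\|u\|_2^2$. By Hoeffding's inequality, the second event has probability at most $6qe^{-\ell}$. Under the same conditioning, $Y'$ has mean zero, since the four test signs are independent and uniform.

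It follows that $\mathbb EZ^2=O(q^22^{-\ell})=O(2^{-\ell/2})$. Any table on which the algorithm is correct has $\mathbb E[Z^2\mid\chi]\ge3/64$. Markov's inequality completes the proof. ∎

**Proof of Theorem 5.2.** Part 1 holds for every choice of tables, by Lemma D.2 and Theorem 5.1. The probabilities in Lemma D.3 are summable over $\ell$, and there are countably many algorithms. By the Borel–Cantelli lemma, part 2 holds for almost every choice of tables. ∎

## Appendix E: Supporting Technical Results

### E.1 Boosting

**Lemma E.1.** *Given a weak learner and parameters $\eta,\delta$, we can construct in polynomial time a predictor $F$ such that, with probability at least $1-\delta$, its error $\mathrm{err}(F)=\mathbb E(F(x)-f(x))^2$ is at most $4\eta$. The predictor is a polynomial-size branching program over the weak learner's tests, and the expectation includes their coins.*

**Proof.** First amplify the weak learner. Repeat it, estimate all advantages to within $\gamma/4$, and keep the best test. With polynomial overhead, this gives advantage at least $\gamma/2$ with any desired inverse-polynomial failure probability, whenever the variance is at least $\eta$.

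Put $\kappa=\eta\gamma^2/2$ and $J=\lceil2/\sqrt\kappa\rceil$. We maintain a predictor with values in $\{0,1/J,\dots,1\}$, starting from $F=0$. Let $v=F(x)$. The coins of $F$ are independent of $(x,y)$, so conditioning on $v$ gives a one-context instance with the same $\phi$ and $f$.

In one round, draw a pool of samples and group it by $v$. Run the amplified learner on each sufficiently large group to obtain $g_v$, and set $g_v=0$ for the others. A polynomial pool suffices, with high probability, for every level of mass at least $\eta/(J+1)$.

Let $b=g_v(x)$ and $\bar y(v,b)=\mathbb E[y\mid v,b]$. There are at most $2(J+1)$ pairs $(v,b)$. Rounding empirical means from polynomially many fresh samples to the grid gives, with high probability, estimates with $\mathbb E(\hat y(v,b)-\bar y(v,b))^2\le\kappa$. The new predictor $F'$ computes $v$, then $b$, and outputs $\hat y(v,b)$.

Write $V=\mathbb E\,\mathrm{Var}(f\mid v)$, and note that $V\le\mathrm{err}(F)$. By the law of total variance,
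$$\mathrm{err}(F')\le V-\mathbb E\,\mathrm{Var}(\bar y(v,b)\mid v)+\kappa .$$
If $V\le3\eta$, this is at most $4\eta$.

Suppose instead that $V>3\eta$. Levels of variance below $\eta$ contribute at most $\eta$ to $V$, and so do levels of mass below $\eta/(J+1)$. The remaining levels thus have total mass at least $\eta$. On each of them, Cauchy–Schwarz gives
$$\mathrm{Var}(\bar y(v,b)\mid v)\ge\frac{\mathrm{Cov}(b,y\mid v)^2}{\mathrm{Var}(b\mid v)}\ge\gamma^2 .$$
Hence $\mathrm{err}(F')\le\max\{4\eta,\mathrm{err}(F)-\kappa\}$ in either case.

After $\lceil1/\kappa\rceil$ rounds the error is at most $4\eta$. Each round adds one test evaluation to the predictor. A union bound over the polynomially many sampling steps finishes the proof. ∎

### E.2 Policy Search by Dynamic Programming

**Lemma E.2.** *Let $\Psi_1,\dots,\Psi_h$ be nonempty sets of at most $K$ policies, and let $\mathcal K_k=\{s:\max_{\pi\in\Psi_k}d_k^\pi(s)\ge\theta\}$. Let $r_1,\dots,r_h\in[0,1]$ be observable, and suppose that the mean of $r_k$ given the history through $a_k$ is $\bar r_k(s_k,a_k)$. Using episodic access and a regression oracle as in Theorem 5.1, we can find, with probability at least $1-\delta$ and in oracle time $\mathrm{poly}(N_0,h,A,K,1/\theta,1/\eta,1/\delta)$, a policy $\hat\pi$ with*
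$$\mathbb E^{\hat\pi}\sum_{k\le h}r_k\ \ge\ \sup_\pi\mathbb E^\pi\sum_{k\le h}r_k\,\mathbf 1[s_i\in\mathcal K_i\text{ for all }i\le k]-\eta .$$

**Proof.** Construct $\hat\pi_k$ for $k=h,\dots,1$. With $V_{h+1}=0$, define
$$Q_k(s,a)=\bar r_k(s,a)+\mathbb E_{s'\sim P_{k+1}(\cdot\mid s,a)}V_{k+1}(s'),\qquad V_k(s)=\mathbb E_{x\sim\mathbb O_k(\cdot\mid s)}Q_k(s,\hat\pi_k(x)).$$

For each action $a$, follow a uniform member of $\Psi_k$ until step $k$, play $a$, and then follow $\hat\pi_{k+1},\dots,\hat\pi_h$. Label $x_k$ by a Bernoulli variable with mean $\frac1h\sum_{i\ge k}r_i$. This is a one-context instance with target $Q_k(\cdot,a)/h$. Regress to error $\theta\eta^2/(4AKh^4)$ with failure probability $\delta/(hA)$, and multiply by $h$ to obtain $\hat Q_k(\cdot,a)$. Let $\hat\pi_k$ be greedy for $\hat Q_k$.

Each $s\in\mathcal K_k$ has probability at least $\theta/K$ in these datasets. Thus, when all regressions succeed,
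$$\mathbb E_{x\sim\mathbb O_k(\cdot\mid s)}\max_a|\hat Q_k(x,a)-Q_k(s,a)|\le\frac\eta{2h},$$
and so $V_k(s)\ge\max_aQ_k(s,a)-\eta/h$.

The supremum in the statement equals $\mathbb EW_1(s_1)$, where $W_{h+1}=0$ and
$$W_k(s)=\mathbf 1[s\in\mathcal K_k]\max_a\Big(\bar r_k(s,a)+\mathbb E_{s'\sim P_{k+1}(\cdot\mid s,a)}W_{k+1}(s')\Big).$$
Backward induction gives $V_k\ge W_k-(h+1-k)\eta/h$, using $V_k\ge0$ outside $\mathcal K_k$. Taking $k=1$ proves the claim. ∎
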